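\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\triu}{triu}
\DeclareMathOperator{\tril}{tril}
\def\bbR{{\mathbb R}}
\def\calE{{\mathcal E}}
\def\calI{{\mathcal I}}
\def\calJ{{\mathcal J}}
\def\BPS{{\mathrm{BPS}}}
\def\bfa{{\mathbf a}}\def\bfc{{\mathbf c}}\def\bfe{{\mathbf e}}
\def\bff{{\mathbf f}}\def\bfg{{\mathbf g}}\def\bfh{{\mathbf h}}
\def\bfs{{\mathbf s}}\def\bfv{{\mathbf v}}\def\bfw{{\mathbf w}}
\def\bfx{{\mathbf x}}\def\bfy{{\mathbf y}}\def\bfz{{\mathbf z}}

\title{Storing the QR factorization of a banded-plus-semiseparable matrix
with $r+p$ generators costs half the digits in the worst case}
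\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the triangular QR factor of a banded-plus-semiseparable (BPS) matrix can be held in BPS format when the generators suffer relative errors of size $u=2^{-t}$, as in the standard model of floating-point arithmetic. Chen and Olver proved that semiseparable ranks $r$ and $p$ in the matrix give rank $r+p$ in the factor. For all $r,p\ge1$ we construct matrices with nonnegative generators and condition number at most $2$ for which every choice of rank-$(r+p)$ generators, exact or approximate, has worst-case error $\Omega(\sqrt u)$. Conversely, generators with error $O(n\sqrt u)$ always exist. With a larger rank $\rho$, the worst-case fraction of digits lost decays exponentially in $\rho$, and no faster. For fixed input ranks and fixed bandwidths, the least rank that guarantees an entrywise error $O(u)$ is $\Theta(\log\min\{n,t\})$. Finally, for $r=p=1$ we prove a lower bound that needs no model of rounding: for each $\alpha>2/3$ and all large $t$, there are inputs whose factor is not within $u^\alpha$ of any matrix with the prescribed bandwidth and $t$-bit generators of rank two. The upper bounds are existence results and assume an unrestricted exponent range.
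\end{abstract}

\paragraph{Highlights}
\begin{itemize}
\item Under worst-case rounding, the best accuracy that rank-$(r+p)$ generators can guarantee for the triangular factor is $\sqrt u$, up to a factor $O(n)$, whenever $r,p\ge1$.
\item In the same model, a rank and bandwidth that give a backward stable factor at every precision require $\Omega(n\log n)$ storage.
\item For $r=p=1$, accurate floating-point generators of rank two need not exist at all.
\end{itemize}

\section{Introduction}

A matrix belongs to the class $\BPS^{n\times n}_{(r,p),(\ell,m)}$ of banded-plus-semiseparable matrices if
\[
A=\underbrace{B}_{\text{bandwidths }(\ell,m)}
+\underbrace{\tril(UV^\top,-1)}_{U,V\in\bbR^{n\times r}}
+\underbrace{\triu(WS^\top,1)}_{W,S\in\bbR^{n\times p}}.
\]
The matrices $U,V,W,S$ are called generators. The format takes $O(n)$ storage, and each entry outside the band is one short inner product. That inner product may involve cancellation, so an exact representation need not be an accurate one.

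\citet{ChenOlver} recently showed that Householder QR preserves this class. The factor matrix, which holds $R$ and the Householder vectors, lies in $\BPS^{n\times n}_{(r,r+p),(\ell,\ell+m)}$, and its generators can be computed in $O(n)$ operations. This extends the almost banded case $r=0$ of \citet{OlverTownsend}. Their analysis is in exact arithmetic, and they report residuals near machine precision on diagonally dominant matrices. Other solvers for rank-structured matrices return their factors in different forms, including the ULV method of \citet{ChandrasekaranGu} and the hierarchical Householder QR of \citet{KressnerSusnjara}.

It is well known that generators can behave badly. \citet{VVM} observed that generator-representable matrices do not form a closed set, and that generators can lose accuracy as a matrix approaches diagonal form. They proposed a representation by Givens rotations, later generalized by \citet{DelvauxVanBarel}. Representations with transition matrices are another alternative \citep{DewildeVeen,EGH}, and \citet{DopicoPomes} compare the condition numbers of such parametrizations. We know of no lower bound, however, that allows the generators to be approximate and more numerous than necessary. Both freedoms matter. For instance, a block diagonal matrix with rank-one blocks is a limit of rank-one generator representations that have no cancellation at all. So if $A$ is well conditioned and perfectly represented, can \emph{some} choice of generators always store its triangular factor to working accuracy?

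We show that the answer is no, and we quantify the loss. Let $u=2^{-t}$ be the unit roundoff. We measure a representation by its largest entrywise error when the generators suffer relative perturbations of size $u$. For all $r,p\ge1$, there are diagonally dominant matrices with nonnegative generators for which every representation of $R$ with rank $r+p$ has error $\Omega(\sqrt u)$ (Theorem~\ref{thm:half}). The exponent is sharp, since error $O(n\sqrt u)\|A\|$ is always attainable (Theorem~\ref{thm:halfupper}). With rank $\rho$, and with $n$ and $t$ large compared with $2^\rho$, an error of order $u^{1-2^{-\rho}}$ can still be forced (Theorem~\ref{thm:rank}). In the other direction, the fraction of digits lost can be made exponentially small in $\rho$ (Theorem~\ref{thm:rankupper}). For $r=p=1$ and rank two, nearly a third of the digits can be lost even if the floating-point generators are chosen optimally and then used in exact arithmetic (Theorem~\ref{thm:float}). The lower bounds hold for any fixed bandwidth once $n$ is large enough, and they also bound the backward error.

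Several ideas come from elsewhere. Balancing approximation error against conditioning, with optimum $\sqrt u$, is the approximate diagonalization problem of \citet{Davies}, which \citet{BKMS} solved by Gaussian perturbation. Theorem~\ref{thm:halfupper} is an analogue for products of varying matrices. Its qualitative precursor is the density of integrally separated differential systems \citep{Millionshchikov}. Theorem~\ref{thm:rank} adapts the counting of supports used for Boolean and nonnegative rank \citep{deCaen} to signed, approximate factorizations.

Section~\ref{sec:model} defines the error measure and reduces the problem to one about $A^\top A$. Section~\ref{sec:lower} proves the lower bounds and Section~\ref{sec:upper} the upper bounds. Section~\ref{sec:example} shows that the particular generators chosen by Chen and Olver can have cancellation that grows exponentially with $n$. Section~\ref{sec:conclusions} lists open questions.

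\begin{remark}
Nothing here contradicts the factorization theorem of Chen and Olver or the residuals they observed. Our lower bounds are worst-case statements about the output format, so they apply to every algorithm that returns it. We have not optimized the constants.
\end{remark}

\begin{remark}
Theorems~\ref{thm:half} and~\ref{thm:rank} use the standard model of rounding \citep{Higham}. They do not exclude simulating a higher precision. Indeed, Theorem~\ref{thm:halfupper} shows that doubling the precision suffices for error $O(nu)$. Nor do they apply to formats with full transition matrices.
\end{remark}

\section{The Accuracy of a Generator Representation}\label{sec:model}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $|\cdot|$ for the entrywise absolute value. A \emph{$t$-bit number} is $a2^e$ with integers $a,e$ and $|a|<2^t$, so there is no overflow or underflow. Throughout, $u=2^{-t}$, and $R$ is the triangular QR factor of $A$.

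A matrix in BPS format with upper rank $\rho$ and upper bandwidth $b$ has entries $\bfw_i^\top\bfs_j$ for $j-i>b$, where $\bfw_i,\bfs_j\in\bbR^\rho$. We treat the entries inside the band as stored exactly, which only strengthens the lower bounds.

\begin{definition}\label{def:E}
For $X\in\bbR^{n\times n}$, $\rho\ge1$ and $b\ge0$, the \emph{attainable error} is
\[
\calE_{\rho,b}(X):=\inf_{\bfw_i,\bfs_j\in\bbR^\rho}\ \max_{j-i>b}
\Big(\big|X[i,j]-\bfw_i^\top\bfs_j\big|+u\,|\bfw_i|^\top|\bfs_j|\Big).
\]
We call the maximum the \emph{error of the generators} $\bfw_i,\bfs_j$.
\end{definition}

The bracket is exactly the largest error in the entry $[i,j]$ over relative perturbations of size at most $u$ in the entries of $\bfw_i$. The standard model permits such perturbations when $\bfw_i$ is stored. It permits them again when $\bfw_i$ multiplies a vector, as in back substitution. Conversely, rounding both generators to $t$ bits gives an error of at most three times the bracket.

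The attainable error is nonincreasing in $\rho$ and $b$. It is unaffected by the signs of the rows of $X$, so the sign convention for $R$ is immaterial. It is also unchanged if we allow \emph{diagonal} transition matrices, as used by \citet{celerite} to avoid overflow, because after an arbitrarily small perturbation these can be absorbed into the generators.

Our examples all have the following form.

\begin{definition}
A matrix $A=I+\tril(UV^\top,-1)+\triu(WS^\top,1)$ is \emph{tame} if the entries of its generators are nonnegative $t$-bit numbers and all row and column sums of $A-I$ are at most $1/3$.
\end{definition}

A tame matrix is diagonally dominant, and it is represented exactly and without cancellation. Since $\|A-I\|\le1/3$, its condition number $\kappa(A)$ is at most $2$.

We first check that an error in $R$ cannot be explained by a much smaller error in $A$.

\begin{lemma}\label{lem:backward}
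Let $A=QR$ be nonsingular, and let $A+\Delta A=\hat Q\hat R$ with $\hat Q$ orthogonal and $\hat R$ upper triangular. Choose $\sigma_i=\pm1$ with $\sigma_i\hat R[i,i]/R[i,i]\ge0$. Then
\[
\|\hat R[i,:]-\sigma_iR[i,:]\|\le3\kappa(A)\|\Delta A\|\qquad\text{for all }i.
\]
\end{lemma}

\begin{proof}
The upper triangular matrix $M:=\hat RR^{-1}$ is within $\eta:=\|\Delta A\|\|A^{-1}\|$ of the orthogonal matrix $Z:=\hat Q^\top Q$. Hence $\|Z[i+1\!:\!n,1\!:\!i]\|\le\eta$. The opposite block $Z[1\!:\!i,i+1\!:\!n]$ has the same norm, since both squared norms equal $1-\sigma_{\min}(Z[1\!:\!i,1\!:\!i])^2$. Thus $\|M[i,i+1\!:\!n]\|\le2\eta$. The entry $M[i,i]$ is an eigenvalue of $M$, so its modulus lies in $[1-\eta,1+\eta]$. Row $i$ of $M$ is therefore within $3\eta$ of $\sigma_i\bfe_i^\top$. Multiplying by $R$ finishes the proof.
\end{proof}

The diagonal of a stored factor does not depend on its generators, so neither do the signs $\sigma_i$. Consequently, if $A$ is tame, any stored factor of rank $\rho$ and bandwidth $b$ has worst-case backward error at least $\calE_{\rho,b}(R)/6$.

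The next lemma removes the band and replaces $R$ by a matrix with explicit entries.

\begin{lemma}\label{lem:gram}
Let $A_0$ be tame of order $n_0$, let $G:=A_0^\top A_0$, and let $n\ge(b+1)n_0$. Form $A$ by placing $A_0$ in the rows and columns $\iota(i):=(b+1)i$ of the $n\times n$ identity. Then $A$ is tame with the same ranks. For any $\bfw_i,\bfs_j\in\bbR^\rho$ there are $\tilde\bfw_i\in\bbR^\rho$ such that, with $\tilde\bfs_j:=\bfs_{\iota(j)}$ and for every $v\ge0$,
\[
\max_{i<j}\big(|G[i,j]-\tilde\bfw_i^\top\tilde\bfs_j|+v|\tilde\bfw_i|^\top|\tilde\bfs_j|\big)
\le2\sqrt{n_0}\max_{j-i>b}\big(|R[i,j]-\bfw_i^\top\bfs_j|+v|\bfw_i|^\top|\bfs_j|\big).
\]
In particular, $\calE_{\rho,b}(R)\ge\calE_{\rho,0}(G)/(2\sqrt{n_0})$.
\end{lemma}

\begin{proof}
The generators of $A$ are those of $A_0$ with zero rows inserted. By uniqueness of the Cholesky factorization, $R_0[i,j]:=R[\iota(i),\iota(j)]$ is a triangular factor of $A_0$. Set $\tilde\bfw_i:=\sum_{k\le i}R_0[k,i]\bfw_{\iota(k)}$. For $i<j$ we have
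\begin{align*}
G[i,j]-\tilde\bfw_i^\top\tilde\bfs_j&=\sum_{k\le i}R_0[k,i]\big(R_0[k,j]-\bfw_{\iota(k)}^\top\bfs_{\iota(j)}\big),\\
|\tilde\bfw_i|^\top|\tilde\bfs_j|&\le\sum_{k\le i}|R_0[k,i]|\,|\bfw_{\iota(k)}|^\top|\bfs_{\iota(j)}|.
\end{align*}
In these sums $\iota(j)-\iota(k)>b$, and $\sum_k|R_0[k,i]|\le\sqrt{n_0}\|A_0\|\le2\sqrt{n_0}$.
\end{proof}

\begin{remark}
There is no comparable loss for nonsingular almost banded matrices. If $r=0$, then $Q=AR^{-1}$ has lower bandwidth $\ell$, so $R[i,j]=\sum_{k\le i+\ell}Q[k,i]A[k,j]$. The computation above then gives $\calE_{p,\ell+m}(R)\le\sqrt n\,\calE_{p,m}(A)$.
\end{remark}

\section{Lower bounds for the factor matrix of BPS matrices}\label{sec:lower}

\subsection{Generators of rank $r+p$}

Fix $r,p\ge1$ and put $d:=r+p$. Choosing generators of rank $d$ amounts to choosing one basis of $\bbR^d$ and carrying it along the diagonal. We build a matrix whose first half requires the coordinate basis and whose second half requires a sheared basis. Violating either requirement costs an approximation error of order $\delta$ or a cancellation of order $1/\delta$.

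The construction depends on a power of two $\delta\le1$ and on a matrix $\Xi\in\bbR^{d\times q}$. We assume that the first $d$ columns of $\Xi$ form the identity, that its entries are nonnegative $t$-bit numbers, and that its column sums are at most $3$. Put $n_0:=(4d+2)(d+q)+1$, and let $\gamma$ be the largest power of two not exceeding $1/(9n_0)$.

\begin{definition}\label{def:M}
Let $\bfa_1,\bfa_2\in\bbR^d$ be the indicator vectors of the first $r$ and the last $p$ coordinates. Put $H:=I+\gamma\bfa_1\bfa_2^\top$ and $\Lambda_x:=I-(1-\delta)\bfe_x\bfe_x^\top$. Define $M_0,\dots,M_{4d}$ to be the sequence
\[
\Lambda_1,\ \delta\Lambda_1^{-1},\ \dots,\ \Lambda_d,\ \delta\Lambda_d^{-1},\quad H,\quad
\Lambda_1,\ \delta\Lambda_1^{-1},\ \dots,\ \Lambda_d,\ \delta\Lambda_d^{-1},
\]
and write $\Phi(k,k'):=M_k\cdots M_{k'-1}$ for $0\le k\le k'\le4d+1$, with $\Phi(k,k)=I$.
\end{definition}

Note that $H^{-1}=I-\gamma\bfa_1\bfa_2^\top$ and $\|\Phi(k,k')\|\le2$. The shear $H$ will arise in $A_0^\top A_0$ from the interaction of the lower and upper parts of $A_0$.

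\begin{lemma}\label{lem:realize}
There are a tame $A_0\in\BPS^{n_0\times n_0}_{(r,p),(0,0)}$ and index sets $\calI_0<\calJ_0<\dots<\calI_{4d+1}<\calJ_{4d+1}$ such that $G=A_0^\top A_0$ satisfies
\[
G[\calI_k,\calJ_{k'}]=\gamma\,\Phi(k,k')\,\Xi\qquad\text{for }k\le k'.
\]
\end{lemma}

\begin{proof}
Take consecutive sets with $|\calI_k|=d$ and $|\calJ_k|=q$, with one extra index $\star$ between $\calJ_{2d}$ and $\calI_{2d+1}$. Let $D_k$ be the diagonal matrix obtained from $\Phi(0,k)$ by omitting the factor $H$. For $k\le k'$, the diagonal entries of $D_k^{-1}D_{k'}$ lie in $(0,1]$. Also $D_{2d}=D_{2d+1}=\delta^dI$, so
\begin{equation}\label{eq:Phi}
\Phi(k,k')=D_k^{-1}(I+\chi\gamma\bfa_1\bfa_2^\top)D_{k'},
\end{equation}
where $\chi=1$ if $k\le2d<k'$ and $\chi=0$ otherwise. Define the generators by
\begin{align*}
[\,V\ W\,][\calI_k,:]&:=\gamma D_k^{-1},&[\,V\ W\,][\star,:]&:=\gamma\delta^{-d}\bfa_2^\top,\\
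[\,U\ S\,][\calJ_k,:]&:=\Xi^\top D_k,&[\,U\ S\,][\star,:]&:=\delta^{d}\bfa_1^\top,
\end{align*}
with all other rows zero. Then $A_0=I+Z_1^\top+Z_2$, where $Z_1:=\triu(VU^\top,1)$ and $Z_2:=\triu(WS^\top,1)$. The entries of $Z_1$ and $Z_2$ lie in $[0,3\gamma]$, so $A_0$ is tame.

Since $Z_2[:,\calI_k]=0$ and $Z_1[\calJ_{k'},:]=0$, we have
\[
G[\calI_k,\calJ_{k'}]=\underbrace{(Z_1+Z_2)[\calI_k,\calJ_{k'}]}_{=\gamma D_k^{-1}D_{k'}\Xi}+Z_1[\calI_k,:]\,Z_2[:,\calJ_{k'}].
\]
Only $\star$ can index both a nonzero column of $Z_1$ and a nonzero row of $Z_2$. The last product is therefore $\chi\gamma^2D_k^{-1}\bfa_1\bfa_2^\top D_{k'}\Xi$, and the claim follows from \eqref{eq:Phi}.
\end{proof}

We now show that no basis suits both halves.

\begin{lemma}\label{lem:rigid}
There is $c\in(0,1/2]$, depending only on $d$ and $q$, with the following property. If $\hat W_k,\hat S_k\in\bbR^{d\times d}$ satisfy
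\[
\|\hat W_k\hat S_{k'}^\top-\Phi(k,k')\|\le c\delta\qquad\text{for all }k\le k',
\]
then every $\hat W_k$ is invertible, and one of the projectors $\Pi_k:=\hat W_k\bfe_1\bfe_1^\top\hat W_k^{-1}$ has norm at least $c/\delta$.
\end{lemma}

\begin{proof}
In this proof $c$ is small and the constants in $O(\cdot)$ depend only on $d$. Taking $k=k'$ gives invertibility, and then
\begin{equation}\label{eq:transport}
T_{k,k'}:=\hat W_k\hat W_{k'}^{-1}=(\hat W_k\hat S_{k'}^\top)(\hat W_{k'}\hat S_{k'}^\top)^{-1}=\Phi(k,k')+O(c\delta).
\end{equation}
By definition $\Pi_{k'}=T_{k,k'}^{-1}\Pi_kT_{k,k'}$. Suppose that $\|\Pi_k\|<c/\delta$ for all $k$, and put $\mu:=\|\Pi_0\|\ge1$.

Fix $1\le x\le d$, and let $k=2x-2$ or $k=2d+2x-1$, so that $M_k=\Lambda_x$ and $M_{k+1}=\delta\Lambda_x^{-1}$. By \eqref{eq:transport}, $T_{k,k+2}=\delta(I+O(c))$, and hence $\Pi_{k+2}=\Pi_k+O(c)\|\Pi_k\|$. Similarly $T_{2d,2d+1}=H+O(c)$. Chaining these relations gives
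\begin{equation}\label{eq:chain}
\Pi_{2x-2}=\Pi_0+O(c\mu),\qquad\Pi_{2d+2x-1}=H^{-1}\Pi_0H+O(c\mu).
\end{equation}
For the same two values of $k$, \eqref{eq:transport} and $\|\Lambda_x^{-1}\|=1/\delta$ give $T_{k,k+1}=E\Lambda_x$ with $E=I+O(c)$. Therefore
\[
E^{-1}\Pi_kE=\Lambda_x\Pi_{k+1}\Lambda_x^{-1}.
\]
For $y\ne x$, the entry $[x,y]$ of the right-hand side is $\delta\,\Pi_{k+1}[x,y]$, which has modulus below $c$. So the off-diagonal entries in row $x$ of $\Pi_k$ are $O(c\mu)$.

Letting $x$ vary and using \eqref{eq:chain}, we find that all off-diagonal entries of $P:=\Pi_0/\mu$ and of $H^{-1}PH$ are $O(c)$. The singular values of $P$ are $1,0,\dots,0$, so $P=\pm\bfe_x\bfe_x^\top+O(c)$ for some $x$. However,
\[
H^{-1}\bfe_x\bfe_x^\top H=
\begin{cases}\bfe_x(\bfe_x+\gamma\bfa_2)^\top,&x\le r,\\(\bfe_x-\gamma\bfa_1)\bfe_x^\top,&x>r,\end{cases}
\]
has an off-diagonal entry of modulus $\gamma$. Thus $\gamma=O(c)$, which is false for small enough $c$.
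\end{proof}

Together these lemmas give the first lower bound.

\begin{theorem}\label{thm:half}
Let $r,p\ge1$ and $d=r+p$. There is $c_d>0$ such that, for all $t\ge1$, $b\ge0$ and $n\ge(b+1)(8d^2+4d+1)$, some tame $A\in\BPS^{n\times n}_{(r,p),(0,0)}$ satisfies
\[
\calE_{r+p,\,b}(R)\ge c_d\sqrt u.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:realize} with $\Xi=I$ and $\delta=2^{-\lfloor t/2\rfloor}$. Consider generators for $G$ with rank $d$, bandwidth $0$ and error $\varepsilon$. Let $\hat W_k$ have rows $\bfw_i^\top/\gamma$ for $i\in\calI_k$, and let $\hat S_k$ have rows $\bfs_j^\top$ for $j\in\calJ_k$. If $\varepsilon\le c\gamma\delta/d$, then Lemma~\ref{lem:rigid} applies, and for some $k$
\[
\|\hat W_k\bfe_1\bfe_1^\top\hat S_k^\top\|=\|\Pi_k\hat W_k\hat S_k^\top\|\ge\frac{c}{2\delta}.
\]
Hence $|\bfw_i[1]\,\bfs_j[1]|\ge c\gamma/(2d\delta)$ for some $i\in\calI_k$ and $j\in\calJ_k$. In every case, therefore,
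\[
\varepsilon\ge\frac{c\gamma}{2d}\min\{\delta,u/\delta\}\ge\frac{c\gamma}{4d}\sqrt u.
\]
Lemma~\ref{lem:gram} transfers this bound to $R$.
\end{proof}

\subsection{Floating-point generators}

One might hope to evade Theorem~\ref{thm:half} by searching for $t$-bit generators whose rounding errors happen to cancel. A counting argument shows that there are too few of them.

\begin{theorem}\label{thm:float}
For every $\alpha>2/3$ there are $n_0$ and $t_0$ with the following property. For all $t\ge t_0$, $b\ge0$ and $n\ge(b+1)n_0$, some tame $A\in\BPS^{n\times n}_{(1,1),(0,0)}$ satisfies
\[
\max_{j-i>b}\big|R[i,j]-\bfw_i^\top\bfs_j\big|>u^\alpha
\]
for all $\bfw_i\in\bbR^2$ and all $\bfs_j\in\bbR^2$ with $t$-bit entries.
\end{theorem}

\begin{proof}
Choose $2/3<\beta<\min\{\alpha,1\}$ and an integer $N\ge3$ with $\beta(3N-5)>2N$. Put $\delta:=2^{-\lfloor\beta t\rfloor}$, so that $u\le\delta$ and $u^\alpha=o(\delta)$ as $t\to\infty$. All implied constants below depend only on $\alpha$, $\beta$ and $N$.

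Let $\bfx_1=(1,0)^\top$ and $\bfx_2=(1,\frac12)^\top$, and choose $\bfx_3,\dots,\bfx_N$ from the grid $([1,2]\times[0,\frac12])\cap\delta\mathbb Z^2$. There are at least $(2\delta^2)^{-(N-2)}$ choices. With $J$ the $2\times2$ exchange matrix, set
\[
\Xi:=[\,I\quad\bfx_1\ \cdots\ \bfx_N\quad J\bfx_1\ \cdots\ J\bfx_N\,].
\]
For large $t$ this is admissible in Lemma~\ref{lem:realize}, and Lemma~\ref{lem:gram} then gives a tame matrix $A$. Suppose that the conclusion fails for every choice.

Fix a choice. Lemma~\ref{lem:gram} with $v=0$ gives generators that reproduce $G$ above the diagonal to within $o(\delta)$, and whose column generators still have $t$-bit entries. Form $\hat W_k$ and $\hat S_k$ as in the previous proof, using only the first two indices of $\calJ_k$. Lemma~\ref{lem:rigid} yields $k$ with $\|\Pi_k\|\ge c/\delta$. In dimension two, $\|\Pi_k\|^{-1}$ is the sine of the angle between the rows of $\hat W_k^{-1}$, so this sine is $O(\delta)$.

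Choose $Z\in\{\hat W_k^{-1},\hat W_k^{-1}J\}$ with $|Z[1,1]|\ge|Z[1,2]|$. The column generators of the corresponding $N$ indices in $\calJ_k$ are $t$-bit vectors
\begin{equation}\label{eq:code}
\bfy_j=Z\tilde\bfx_j,\qquad\tilde\bfx_j=\bfx_j+o(\delta),\qquad j=1,\dots,N.
\end{equation}
After scaling both coordinates by powers of two, we may assume that the rows of $Z$ have norms in $[1,2)$.

Let $\bff^\top$ be the normalized first row of $Z$. The normalized second row is $\pm\bff^\top+O(\delta)$, and $|\bff^\top\bfx_j|\ge|\bff[1]|/2>0.35$. So for large $t$ the entries of each $\bfy_j$ have modulus in $[\frac14,5]$, which makes them multiples of $u/2$. Moreover,
\[
\bfy_j[2]/\bfy_j[1]=\bfy_1[2]/\bfy_1[1]+O(\delta).
\]
These conditions leave $O(u^{-2})$ possibilities for $\bfy_1$ and then $O(\delta u^{-2})$ for each other $\bfy_j$. In total, $O(\delta^{N-1}u^{-2N})$ tuples $(\bfy_1,\dots,\bfy_N)$ can occur.

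On the other hand, \eqref{eq:code} gives
\[
[\,\bfx_1\ \bfx_2\,][\,\bfy_1\ \bfy_2\,]^{-1}\bfy_j=[\,\bfx_1\ \bfx_2\,][\,\tilde\bfx_1\ \tilde\bfx_2\,]^{-1}\tilde\bfx_j=\bfx_j+o(\delta).
\]
For large $t$ the tuple therefore determines the grid points $\bfx_j$. Comparing the two counts gives $u^{2N}=O(\delta^{3N-5})$, which contradicts $\beta(3N-5)>2N$.
\end{proof}

\subsection{Generators of larger rank}

For $\rho>r+p$ the generators no longer correspond to a basis, and we need a different argument. Suppose that $\bfw_i^\top\bfs_j\ne0$ for all $i<j$, while $\bfw_i$ and $\bfs_i$ have disjoint supports. Then the vectors $\bfs_j$ have distinct supports, so there are at most $2^\rho$ of them. The next lemma makes this robust without any bound on the sizes of the vectors.

\begin{lemma}\label{lem:support}
Let $\Gamma\ge1$ and $\eta:=1/(16\rho\Gamma)$. Suppose that $\bfw_1,\dots,\bfw_N,\bfs_1,\dots,\bfs_N\in\bbR^\rho$ satisfy
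\[
1\le\bfw_i^\top\bfs_j\le\Gamma\quad\text{for }i<j,\qquad|\bfw_j|^\top|\bfs_j|\le\eta\quad\text{for all }j.
\]
Then $N\le2^\rho$.
\end{lemma}

\begin{proof}
It suffices to construct $\bfc_N,\dots,\bfc_1\in\bbR^\rho$, in this order, with distinct supports and with
\begin{equation}\label{eq:close}
|\bfw_i^\top(\bfc_j-\bfs_j)|\le\tfrac12\qquad\text{for }i<j.
\end{equation}
Suppose that $\bfc_{j+1},\dots,\bfc_N$ are known. We start from $\bfc=\bfs_j$ and modify it while keeping $|\bfw_j|^\top|\bfc|\le\eta$.

Assume that $\bfc$ has the same support as $\bfv:=\bfc_{j'}$ for some $j'>j$. By \eqref{eq:close},
\[
\tfrac12\le\bfw_i^\top\bfv\le2\Gamma\qquad\text{for all }i\le j.
\]
The continuous function $\phi(\lambda):=|\bfw_j|^\top|\bfc+\lambda\bfv|$ therefore tends to infinity as $|\lambda|\to\infty$. It is affine on the largest open interval around $0$ on which the support of $\bfc+\lambda\bfv$ is unchanged. Move from $0$ in a direction in which this affine function does not increase. The interval must end in that direction, and at the endpoint $\lambda$ we have $\phi(\lambda)\le\eta$ and a strictly smaller support. Furthermore,
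\[
|\lambda|/2\le|\lambda\,\bfw_j^\top\bfv|\le\phi(\lambda)+\phi(0)\le2\eta.
\]
Replace $\bfc$ by $\bfc+\lambda\bfv$. For $i<j$, this changes $\bfw_i^\top\bfc$ by at most $8\eta\Gamma=1/(2\rho)$.

The support can shrink at most $\rho$ times. So after at most $\rho$ replacements it differs from the supports of $\bfc_{j+1},\dots,\bfc_N$, and $\bfc_j:=\bfc$ satisfies \eqref{eq:close}.
\end{proof}

We apply this to a Toeplitz matrix that is nearly tridiagonal.

\begin{theorem}\label{thm:rank}
There is an absolute constant $c>0$ with the following property. For all $\rho\ge1$, $b\ge0$, $t\ge5\cdot2^\rho$ and $n\ge(b+1)(2^\rho+2)$, some symmetric tame $A\in\BPS^{n\times n}_{(1,1),(0,0)}$ satisfies
\[
\calE_{\rho,b}(R)\ge c\,4^{-\rho}\,u^{1-2^{-\rho}}.
\]
\end{theorem}

\begin{proof}
Put $N:=2^\rho+1$, $n_0:=N+1$ and $\delta:=2^{-\lfloor t/2^\rho\rfloor}$. Then $\delta\le1/32$ and $\delta^{N-1}\ge u$. Let $A_0$ have unit diagonal and
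\[
A_0[i,j]:=\tfrac18\delta^{|i-j|-1}\qquad\text{for }i\ne j.
\]
It is tame, with generators $U[i]=S[i]=\delta^i$ and $V[i]=W[i]=\delta^{-i-1}/8$.

Let $k\ge2$ and consider $G[i,i+k]=\sum_lA_0[i,l]A_0[l,i+k]$. Each of the $k-1$ indices strictly between $i$ and $i+k$ contributes $\delta^{k-2}/64$. The two endpoints contribute $\delta^{k-1}/4$ in total. The remaining indices contribute a nonnegative amount of at most $\delta^k/(32(1-\delta^2))$. Hence
\begin{equation}\label{eq:toeplitz}
k-1\le64\,\delta^{2-k}\,G[i,i+k]\le k.
\end{equation}

Let $\Gamma:=2N+1$, and take $\eta$ as in Lemma~\ref{lem:support}. Suppose that $G$ has generators with rank $\rho$, bandwidth $0$ and error $\varepsilon\le\eta u/(128\delta)$. For $1\le i,j\le N$ define
\[
\bfw_i':=128\,\delta^{i+1}\bfw_i,\qquad\bfs_j':=\delta^{-j}\bfs_{j+1}.
\]
If $i<j$, then $k:=j+1-i$ lies in $[2,N]$ and $\bfw_i'^\top\bfs_j'=128\,\delta^{2-k}\bfw_i^\top\bfs_{i+k}$. Since $128\,\delta^{2-k}\varepsilon\le\eta u\delta^{1-N}\le1$, inequality \eqref{eq:toeplitz} gives $1\le\bfw_i'^\top\bfs_j'\le\Gamma$. Also
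\[
|\bfw_j'|^\top|\bfs_j'|=128\,\delta\,|\bfw_j|^\top|\bfs_{j+1}|\le128\,\delta\varepsilon/u\le\eta.
\]
This contradicts Lemma~\ref{lem:support}, because $N>2^\rho$.

Thus $\calE_{\rho,0}(G)\ge\eta u/(128\delta)\ge\eta\,u^{1-2^{-\rho}}/256$. The result follows from Lemma~\ref{lem:gram}, since $\sqrt{n_0}/\eta=O(4^\rho)$.
\end{proof}

\section{Accurate Generators for the Factor Matrix}\label{sec:upper}

In this section $X\in\bbR^{n\times n}$ is any matrix such that, for some $\bfw_i,\bfs_j\in\bbR^d$ and $\nu>0$,
\begin{equation}\label{eq:hyp}
X[i,j]=\bfw_i^\top\bfs_j\quad\text{for }j-i>b,\qquad\sum_{j>i+b}X[i,j]^2\le\nu^2\quad\text{for all }i.
\end{equation}
Theorem~1 of \citet{ChenOlver} states that the Householder factor matrix $F$ of $A\in\BPS^{n\times n}_{(r,p),(\ell,m)}$ lies in $\BPS^{n\times n}_{(r,r+p),(\ell,\ell+m)}$. So \eqref{eq:hyp} holds for $X=R$ with $d=r+p$, $b=\ell+m$ and $\nu=\|A\|$. With the usual choice of signs, the stored part of each Householder vector has norm at most $1$. Hence \eqref{eq:hyp} also holds for $X=F^\top$ with $d=r$, $b=\ell$ and $\nu=1$, and the bounds below cover both triangles of $F$.

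We start from a standard normal form \citep{DewildeVeen}.

\begin{definition}
A \emph{contractive system} of order $d$ and length $N$ is an array
\[
Y[i,j]=\bfg_i^\top\Phi(i,j)\bfh_j,\qquad\Phi(i,j):=M_i\cdots M_{j-1},\qquad1\le i\le j\le N,
\]
where $\bfg_i,\bfh_j\in\bbR^d$ and $M_k\in\bbR^{d\times d}$ all have norm at most $1$.
\end{definition}

\begin{lemma}\label{lem:normal}
Assume \eqref{eq:hyp}. Then $X[i,j+b+1]=2\nu\,Y[i,j]$ for a contractive system $Y$ of order $d$ and length $N=n-b-1$ in which every $M_k$ is invertible.
\end{lemma}

\begin{proof}
For $\zeta>0$, let $C_k$ be the positive definite square root of $\zeta I+\sum_{j>k+b}\bfs_j\bfs_j^\top$. Put $\bfg_i:=C_i\bfw_i/(2\nu)$, $M_k:=C_k^{-1}C_{k+1}$ and $\bfh_j:=C_j^{-1}\bfs_{j+b+1}$. Both $C_{k+1}^2$ and $\bfs_{k+b+1}\bfs_{k+b+1}^\top$ are at most $C_k^2$ in the semidefinite order, so $\|M_k\|,\|\bfh_k\|\le1$. Finally, $\|C_i\bfw_i\|^2\le\nu^2+\zeta\|\bfw_i\|^2\le4\nu^2$ for small $\zeta$.
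\end{proof}

\subsection{Keeping half the digits}

A small random perturbation of each $M_k$ produces a basis that is moderately well conditioned at every position. We use Theorem~3.3 of \citet{SST}: if $C\in\bbR^{a\times a}$ is fixed and $E$ has independent standard normal entries, then
\begin{equation}\label{eq:sst}
\Pr\big(\|(C+\epsilon E)^{-1}\|\ge x\big)\le\frac{2.35\sqrt a}{x\epsilon}\qquad\text{for all }x,\epsilon>0.
\end{equation}

\begin{theorem}\label{thm:halfupper}
If $X$ satisfies \eqref{eq:hyp}, then $\calE_{d,b}(X)\le C_d\,n\,\nu\sqrt u$, where $C_d$ depends only on $d$.
\end{theorem}

\begin{proof}
Put $\epsilon:=\sqrt u$. If $4nd\epsilon>1$, then zero generators suffice, so assume $4nd\epsilon\le1$. Take the system of Lemma~\ref{lem:normal} and set $M_N:=I$. For $1\le k\le N$, let $\Omega_k:=I+\epsilon E_k$, where the $E_k$ are independent standard normal matrices. Define
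\[
\Psi(i,j):=(\Omega_iM_i)\cdots(\Omega_{j-1}M_{j-1}),\qquad P:=\Psi(1,N+1).
\]
These matrices are almost surely invertible. Since $\mathbb E\|E_k\|\le d$, Markov's inequality gives $\sum_k\|E_k\|\le4nd$ with probability at least $3/4$. In that event,
\begin{equation}\label{eq:psi}
\|\Omega_k\|\le3,\qquad\|\Psi(i,j)\|\le3,\qquad\|\Psi(i,j)-\Phi(i,j)\|\le e^{4nd\epsilon}-1\le8nd\epsilon.
\end{equation}

Let $J_a$ consist of the first $a$ columns of the $d\times d$ identity. Let $Q_{i,a}$ and $Z_{i,a}$ be orthonormal bases for the ranges of $M_i\Psi(i+1,N+1)J_a$ and $\Psi(1,i)^\top J_a$, respectively. They are independent of $E_i$, so conditionally on them $Z_{i,a}^\top E_iQ_{i,a}$ is standard normal. By \eqref{eq:sst} and a union bound, with probability at least $1/2$,
\begin{equation}\label{eq:angle}
\|(Z_{i,a}^\top\Omega_iQ_{i,a})^{-1}\|\le5nd^{3/2}/\epsilon\qquad\text{for all }i\le N,\ a\le d.
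\end{equation}
Fix an outcome for which \eqref{eq:psi} and \eqref{eq:angle} both hold.

By \eqref{eq:angle}, each leading submatrix $J_a^\top PJ_a$ is invertible. So $P$ has an LU factorization, whose unit lower triangular factor we call $T$. Define
\[
\hat\bfw_i^\top:=\bfg_i^\top\Psi(1,i)^{-1}T,\qquad\hat\bfs_j:=T^{-1}\Psi(1,j)\bfh_j.
\]
For $i\le j$, the product $\hat\bfw_i^\top\hat\bfs_j=\bfg_i^\top\Psi(i,j)\bfh_j$ is within $8nd\epsilon$ of $Y[i,j]$. The sum of its first $a$ terms is
\[
\bfg_i^\top\Pi\,\Psi(i,j)\bfh_j,\qquad\Pi:=\Psi(1,i)^{-1}TJ_aJ_a^\top T^{-1}\Psi(1,i).
\]
The matrices $TJ_a$ and $PJ_a$ have the same range, while $J_a^\top T^{-1}$ and $J_a^\top$ have the same row space. So $\Pi$ is the projector with the range of $\Omega_iQ_{i,a}$ and the row space of $Z_{i,a}^\top$, namely
\[
\Pi=\Omega_iQ_{i,a}(Z_{i,a}^\top\Omega_iQ_{i,a})^{-1}Z_{i,a}^\top.
\]
Each partial sum therefore has modulus at most $45nd^{3/2}/\epsilon$. Taking differences gives $|\hat\bfw_i|^\top|\hat\bfs_j|\le90nd^{5/2}/\epsilon$. We conclude that
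\[
\calE_{d,b}(X)\le2\nu\big(8nd\epsilon+90nd^{5/2}u/\epsilon\big)\le196\,d^{5/2}n\,\nu\sqrt u.\qedhere
\]
\end{proof}

\subsection{Trading rank for digits}

\begin{definition}
An array $T[i,j]$, $1\le i\le j\le N$, is a \emph{block term} if there are scalars $w_i,s_j$ and a partition of $\{1,\dots,N\}$ into intervals such that $T[i,j]=w_is_j$ when $i$ and $j$ lie in the same interval, and $T[i,j]=0$ otherwise.
\end{definition}

A block term costs one unit of rank in Definition~\ref{def:E}. Indeed, multiply $w_i$ by $\lambda^x$ and $s_j$ by $\lambda^{-x}$ on the $x$-th interval. As $\lambda\to\infty$, the products converge to $T[i,j]$ for all $i\le j$.

The construction below cuts the indices into windows across which the system decays by a factor $K$. Nearby windows are joined by the dyadic partition familiar from hierarchical matrices, and distant windows are ignored. Within a window, one dimension splits off.

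\begin{lemma}\label{lem:windows}
Let $Y$ be a contractive system of order $d$ and length $N$. Let $K\ge1$, and let $h=2^L$ for an integer $L\ge0$. There are at most $d^2(L+2)$ block terms $T_a$ such that, for all $i\le j$,
\[
\sum_a|T_a[i,j]|\le(3K)^{d-1},\qquad\Big|Y[i,j]-\sum_aT_a[i,j]\Big|\le(3K)^{d-1}K^{-h}.
\]
If $h\ge N$, they can be chosen so that $Y=\sum_aT_a$.
\end{lemma}

\begin{proof}
We use induction on $d$. If $d=1$, then $Y$ is itself a block term, with cuts wherever $M_k=0$.

Let $d\ge2$. Put $k_0:=1$, and let $k_{x+1}$ be the least index $k\in(k_x,N]$ with $\|\Phi(k_x,k)\|<1/K$, for as long as one exists. Window $x$ runs from $k_x$ to $k_{x+1}-1$, and the last window ends at $N$.

\emph{Indices in different windows.} For each $l=0,\dots,L$, divide the windows into consecutive groups of $2^{l+1}$, adding empty windows at the ends as needed. Use one further division, into groups of $2h$ windows shifted by $h$. Each group defines a rectangle of pairs $(i,j)$ with $i$ in its first half and $j$ in its second half. These rectangles are disjoint, and they cover all pairs whose window numbers differ by $1,\dots,h$.

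If $k$ is the first index of the second half of a group, then on its rectangle
\[
Y[i,j]=\big(\bfg_i^\top\Phi(i,k)\big)\big(\Phi(k,j)\bfh_j\big).
\]
This is a sum of $d$ products whose moduli add up to at most $1$. Each of the $L+2$ divisions therefore contributes $d$ block terms, which vanish outside its rectangles. An uncovered pair in windows $x<y$ has $y-x>h$, so
\[
|Y[i,j]|\le\|\Phi(k_{x+1},k_y)\|\le K^{-h}.
\]
There are no such pairs when $h\ge N$.

\emph{Indices in the same window.} Let the window run from $f$ to $e$. Then $\sigma:=\|\Phi(f,e)\|\ge1/K$. Choose unit vectors with $\bfz^\top\Phi(f,e)\bfy=\sigma$, and put
\[
\Pi_k:=\sigma^{-1}\Phi(k,e)\,\bfy\bfz^\top\Phi(f,k),\qquad f\le k\le e.
\]
This is a rank-one projector of norm at most $K$, and $M_k$ maps $\ker\Pi_{k+1}$ into $\ker\Pi_k$. Split
\[
Y[i,j]=\sigma^{-1}\big(\bfg_i^\top\Phi(i,e)\bfy\big)\big(\bfz^\top\Phi(f,j)\bfh_j\big)+\bfg_i^\top\Phi(i,j)(I-\Pi_j)\bfh_j.
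\]
The first summand is a single product of modulus at most $K$. Let $B_k$ be an orthonormal basis for $\ker\Pi_k$. The second summand is $2K$ times the contractive system of order $d-1$ with data
\[
B_i^\top\bfg_i,\qquad B_k^\top M_kB_{k+1},\qquad B_j^\top(I-\Pi_j)\bfh_j/(2K).
\]
Apply the induction hypothesis to it. Within the window, the moduli of the terms add up to at most $K+2K(3K)^{d-2}\le(3K)^{d-1}$. The error is at most $2K(3K)^{d-2}K^{-h}$, and it is zero if $h\ge N$.

Block terms on different windows concatenate into block terms on $\{1,\dots,N\}$. The total number is therefore at most $d(L+2)+1+(d-1)^2(L+2)\le d^2(L+2)$.
\end{proof}

\begin{theorem}\label{thm:rankupper}
If $X$ satisfies \eqref{eq:hyp} and $\rho\ge d^2(L+2)$ for an integer $L\ge0$, then
\[
\calE_{\rho,b}(X)\le4\cdot3^{d-1}\,\nu\,u^{1-(d-1)2^{-L}}.
\]
If in addition $2^L\ge\min\{n,t\}$, then $\calE_{\rho,b}(X)\le4\cdot6^{d-1}\nu u$.
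\end{theorem}

\begin{proof}
For the first bound, combine Lemmas~\ref{lem:normal} and~\ref{lem:windows} with $K=u^{-1/h}$, where $h=2^L$. If $h\ge t$, then $K\le2$, which gives the second bound. If $h\ge n$, use the exact representation with $K=1$ instead.
\end{proof}

\subsection{The rank needed for full accuracy}

\begin{corollary}\label{cor:stable}
Fix $r,p\ge1$ and $\ell,m\ge0$.
\begin{enumerate}
\item[(i)] Fix $b\ge\ell+m$ and $C\ge4\cdot6^{r+p-1}$. As $\min\{n,t\}\to\infty$, the least $\rho$ such that $\calE_{\rho,b}(R)\le Cu\|A\|$ for all $A\in\BPS^{n\times n}_{(r,p),(\ell,m)}$ is $\Theta(\log\min\{n,t\})$.
\item[(ii)] Fix $n$, $\rho\ge1$ and $b\ge0$. Suppose that, for some constant $C$, the bound $\calE_{\rho,b}(R)\le Cu$ holds at every precision for all tame $A\in\BPS^{n\times n}_{(1,1),(0,0)}$. Then $\rho+b>\log_2n-1$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Theorem~\ref{thm:rankupper} gives the upper bound. For the lower bound, take $\rho=\lfloor\frac12\log_2\min\{n,t\}\rfloor$. When $\min\{n,t\}$ is large, Theorem~\ref{thm:rank} applies and gives $\calE_{\rho,b}(R)/u\ge c\,2^{\sqrt t}/t$, which tends to infinity.

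(ii) Letting $t\to\infty$ in Theorem~\ref{thm:rank} shows that $n<(b+1)(2^\rho+2)\le2^{\rho+b+1}$.
\end{proof}

By Lemma~\ref{lem:backward}, part (ii) also applies to backward errors. A BPS format that has worst-case backward error $C(n)u$ at every precision must therefore store $\Omega(n\log n)$ numbers, however fast $C(n)$ grows.

\section{An explicit example}\label{sec:example}

The preceding results concern the best possible generators. The generators of \citet{ChenOlver} can be much worse. For $\ell=m=0$, they write
\[
R[i,j]=W_n[i,:]^\top\tilde S[j,:]\quad\text{for }i<j,\qquad\tilde S:=[\,S\ \ A^\top U\,].
\]
Let $n\ge3$, and take the tame Toeplitz matrix with
\[
U[i]=4^{-i},\qquad V[i]=4^{i-1},\qquad W[i]=2^{i-2},\qquad S[i]=2^{-i}.
\]
Summing two geometric series gives
\[
\frac{\tilde S[j,2]}{\tilde S[j,1]}=\frac14+2^{-j}\Big(\frac12+\frac{1-16^{\,j-n}}{60}\Big).
\]
This ratio is strictly decreasing in $j$, so the last two rows of $\tilde S$ are independent. For $i<j$, the identity $R^\top R=A^\top A$ reads
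\[
(R^\top W_n)[i,:]^\top\tilde S[j,:]=\Big(\sum_{k\le i}\big(A[k,i]-U[k]V[i]\big)W[k]\Big)\tilde S[j,1]+V[i]\,\tilde S[j,2].
\]
Taking $i=n-2$ and $j=n-1,n$ shows that $(R^\top W_n)[n-2,2]=4^{n-3}$. The columns of $R$ have $1$-norm at most $2\sqrt n$, and $\tilde S[n-1,2]\ge2^{-n-1}$. Hence for some $k\le n-2$,
\[
\big|W_n[k,2]\,\tilde S[n-1,2]\big|\ge2^{n-8}/\sqrt n.
\]
For $n=64$ the right-hand side is $2^{53}$. A relative change of $2^{-53}$, the unit roundoff of double precision, in one generator entry then changes an entry of $R$ by at least $1$, although $\|R\|\le4/3$.

\section{Conclusions}\label{sec:conclusions}

The BPS class is preserved by QR factorization, but when $r,p\ge1$ the property of having accurate generators is not. Under worst-case rounding, generators of rank $r+p$ can be guaranteed to keep half the digits, up to a factor $O(n)$ in the error, and no more. Additional rank reduces the fraction of digits lost exponentially. For fixed input ranks and bandwidths, full accuracy requires rank $\Theta(\log\min\{n,t\})$.

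\subsection*{Future Work}

The generators of Section~\ref{sec:upper} are built in exact arithmetic from the exact factor. We have not shown that they can be computed in working precision, or adaptively during a partial factorization. We also do not know whether the factor $n$ in Theorem~\ref{thm:halfupper} is needed, whether the exponent $2/3$ in Theorem~\ref{thm:float} is sharp, or what the exact exponential rate between Theorems~\ref{thm:rank} and~\ref{thm:rankupper} is.

\end{document}
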